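# BINDING BUDGETS RULE OUT MIXED LIMITS AND CREATE CHAOS IN PRIMAL-DUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A primal-dual learner enforces a budget by learning a price for exceeding it. In simulations on random games, two such learners often fail to converge and often turn chaotic. The existing instability proofs cover two actions, and they either average a linearization over phases or change the update. We analyze the simulated update itself, for any number of actions. An exact eigenvalue identity shows that, in almost every game and at every step size, each equilibrium where both players mix is exponentially unstable. Building on it, we show that a run almost surely converges to a pair of pure strategies or does not converge at all. We then prove chaos. On an open set of two-action games, including common-payoff games, every run from an open set of states has a positive Lyapunov exponent, however small the step. With positively correlated payoffs, a random game has such a set of states with probability tending to one as the number of actions grows.

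## 1 INTRODUCTION

Automated bidders and safety-constrained agents must limit what they spend while they learn. The primal-dual method (Arrow et al., 1958) charges the learner for its spending and adjusts the price, a Lagrange multiplier, according to the overspend. When two learners use it against each other, their strategies and prices need not settle.

Anonymous (2027), which we call the source paper, measures this effect in random eight-action games. Its two main results on coupled learners are for two actions and competitive coupling. Proposition 2 there shows that the energy of the linearized update grows on average over independent phases. Proposition 3 shows that energy grows at every interior step of a different, simultaneous update. Chaos is measured but not proved. This leaves three questions about the update that is actually run. (1) Which equilibria are unstable when there are more actions? (2) Where can a nonlinear run converge, given that its multipliers are clipped? (3) Does the chaos persist at infinite horizon and small step size?

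We answer each of them. (1) **An eigenvalue identity:** A weighted sum of the eigenvalues' deviations from the unit circle equals an integer determined by the supports and the binding budgets. It gives instability for any number of actions, either sign of coupling and any step size, with no phase averaging. (2) **A classification of limits:** Almost surely, only pure pairs are limits. With eight actions, independent payoffs, budget ratio 3/4 and no upper bound on the multipliers, the probability of a feasible game with a convergent run is below 0.0503. (3) **A proof of chaos:** A positive exponent occurs on an open set of games and an open set of states, and the bound on it is linear in the step size. Almost all large positively correlated games contain this behavior.

## 2 RELATED WORK

One line of work studies the instability of mixed play without budgets. A sign symmetry and volume preservation prevent interior equilibria of continuous-time learning from being asymptotically stable (Hofbauer, 1996; Flokas et al., 2020). In zero-sum games, discrete multiplicative weights moves away from them and expands volume (Bailey & Piliouras, 2018; Cheung & Piliouras, 2019). With sampled actions, its only limits in generic games are strict equilibria (d'Andrea et al., 2024). These arguments do not decide our case. Here each strategy alternates with its multiplier, and alternation can remove the outward drift (Bailey et al., 2020). We apply the classical sign symmetry to an inverse Jacobian. Passing from instability to a null basin follows Lee et al. (2019), with an added argument because clipping collapses dimensions.

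A second line concerns chaos and resonance in learning. Sato et al. (2002) and Galla & Farmer (2013) find chaos numerically, and Palaiopanos et al. (2017) prove Li–Yorke chaos at large steps. The closest constrained result is for autobidding (Anagnostides et al., 2026). Its discrete-time theorems need large steps. Its continuous-time construction approximates Chua's circuit, and the exponent is checked numerically. Baelde (2026) studies resonance of one linearized primal-dual learner under external forcing. Our system is unforced, and the exponent bound is proved for every start in an open set.

A third line supplies our tools. Grazing contact with a sliding boundary gives a piecewise-linear return map (di Bernardo et al., 2002). A trapping region with an expanding cone proves chaos for such maps (Misiurewicz, 1980; Glendinning & Simpson, 2019) and survives perturbation (Simpson & Glendinning, 2021). We use that method. The game and the reduction of learning to such a map are new. We also adapt the support count for nondegenerate games (von Stengel, 2002) and counts of pure equilibria in random games (Powers, 1990; Rinott & Scarsini, 2000).

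## 3 PRELIMINARIES

Each player has $K\ge2$ actions. The payoff matrices are $A,B$, the strategies $x,y$, the cost vectors $c^1,c^2$ and the budgets $d_1,d_2$. Player 1's *violation* is $x^\top c^1-d_1$, and its *penalized payoff* is $Ay-\lambda_1c^1$. For $\eta,\tau>0$ and $\lambda_{\max}\in(0,\infty]$, the multiplier-first update is

$$\lambda_1^+=\Pi_{[0,\lambda_{\max}]}\big(\lambda_1+\tau\eta(x^\top c^1-d_1)\big),\qquad x_k^+\propto x_k\exp\big(\eta(Ay-\lambda_1^+c^1)_k\big). \tag{1}$$

Player 2 steps at the same time, using $B^\top x$. A *state* consists of both multipliers and both logit vectors, taken modulo constants. A game is *feasible* if each player has an action within its budget.

An *equilibrium* is a triple $(x,y,\lambda)$ with two properties. Every used action maximizes the penalized payoff. A negative violation forces $\lambda_i=0$, and a positive one forces $\lambda_i=\lambda_{\max}$. A multiplier is *active* if $0<\lambda_i<\lambda_{\max}$.

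On a block with two actions per player, put $u'=A_{11}-A_{12}-A_{21}+A_{22}$ and define $v'$ likewise from $B$. The coupling is *competitive* if $u'v'<0$.

## 4 METHODOLOGY

### 4.1 The ensemble and the meaning of chaos

We keep the ensemble of the source paper. The pairs $(A_{jk},B_{jk})$ are independent Gaussian pairs with standard marginals and correlation $\rho$. Costs are independent and uniform on $[1/2,3/2]$, and $d_i=\zeta\bar c^i$, where $\bar c^i$ is the mean cost. The *standard start* has independent Gaussian logits and zero multipliers.

Let $D_n$ be the Jacobian of step $n$. If a multiplier lands exactly on a bound, either one-sided derivative of $\Pi$ may be used, and our results hold for every such choice. The exponent of a run is

$$\Lambda=\liminf_{n\to\infty}\tfrac1n\log\|D_{n-1}\cdots D_0\|.$$

A *chaotic region* is a nonempty open set of states from which every run has $\Lambda>0$. Chaos is *reachable* if a nonempty open set of initial logits, with zero multipliers, gives $\Lambda>0$.

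### 4.2 From oscillation to chaos

**Instability for any number of actions.** At an equilibrium, let $n_i+1$ be the size of player $i$'s support. Let $m_i=1$ if its multiplier is active and $m_i=0$ otherwise. Let $L$ be the linearization of (1) in the logits of the used actions and the active multipliers. The equilibrium is *regular* if each inactive multiplier has nonzero violation and $1$ is not an eigenvalue of $L$. In almost every game all equilibria are regular (Lemma 2).

**Theorem 1 (Eigenvalue identity).** *Consider a regular equilibrium and any $\eta,\tau>0$.*

*(a) The eigenvalues $\mu$ of $L$, counted with multiplicity, satisfy*

$$\sum_\mu\frac{|\mu|^2-1}{|\mu-1|^2}=n_1+n_2-m_1-m_2. \tag{2}$$

*(b) If both players mix, some eigenvalue has $|\mu|>1$, unless $n_i=m_i=1$ for both players and $u'v'=0$.*

*(c) Suppose $n_i=m_i=1$ for both players and $u'v'<0$. Let $\alpha_i$ be the product of player $i$'s two probabilities and $\Delta_i$ its cost difference, and assume $\tau\eta^2\alpha_i\Delta_i^2<4$. Then $L$ has one conjugate pair of eigenvalues strictly inside the unit circle and one with*

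$$|\mu|^2>1+\eta^2\alpha_1\alpha_2|u'v'|.$$

Part (c) is the setting of the source paper's Proposition 2. To leading order, that result gives the one-step energy factor $1+\frac12\eta^2\alpha_1\alpha_2|u'v'|$, averaged over phases. By (c), almost every individual deviation eventually grows at more than twice that rate. Deviations in one plane decay, so "almost every" cannot be replaced by "every".

**Only pure pairs are limits.** The next result concerns entire nonlinear runs, including their visits to the bounds.

**Theorem 2 (Classification of limits).** *Fix any $K\ge2$, $\rho\in[-1,1]$, $\zeta>0$, $\eta$, $\tau$ and $\lambda_{\max}$. If $\lambda_{\max}=\infty$, consider only feasible games. Almost surely over the game and the standard start, if the strategies converge, then their limit is a pure pair. Each multiplier then equals $0$ from some time on if its player's limiting action is under budget, and equals $\lambda_{\max}$ otherwise. The pair is a strict Nash equilibrium for the resulting penalized payoffs.*

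In particular, a run almost never converges to a point where a budget holds with equality. Call a pure Nash equilibrium of $(A,B)$ *affordable* if both of its actions are under budget.

**Corollary 1 (How often convergence is possible).** *Let $\lambda_{\max}=\infty$. In almost every feasible game, the standard start converges with positive probability if and only if there is an affordable equilibrium. For $\rho=0$,*

$$\Pr(\text{the game is feasible and the run converges})\le\Pr(c^1_1<\zeta\bar c^1)^2 .$$

*This is below $0.0503$ at $K=8$, $\zeta=3/4$. For $\rho=0$ and $\zeta\in(1/2,3/2)$, the probability that an affordable equilibrium exists tends to $1-e^{-(\zeta-1/2)^2}$ as $K\to\infty$.*

**The bound at zero creates chaos.** We construct an oscillation in which both multipliers come very close to zero once per revolution. The first is clipped in every revolution, which enlarges the oscillation. The second is clipped only above a threshold amplitude, and it overcorrects. The return map then stretches on both sides of a corner and keeps the amplitude bounded.

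**Theorem 3 (Chaos).** *Fix $\eta,\tau>0$, $\lambda_{\max}\in(0,\infty]$ and $\zeta\in(1/2,3/2)$.*

*(a) For $K=2$ there are an open set of feasible games that includes common-payoff games, a nonempty open set of states, and $\Lambda_0>0$ with the following property. For every step size $\eta'\in(0,\eta]$, every run in these games from these states has $\Lambda\ge\Lambda_0\eta'$.*

*(b) For every $K\ge2$ and $\rho\in(-1,1]$, the random game has a chaotic region with positive probability. For $K\ge4$, chaos is reachable with positive probability.*

*(c) For every $\rho\in(0,1]$, the probability that the game has a chaotic region and that chaos is reachable tends to one as $K\to\infty$.*

Along these runs, two actions per player keep probability bounded away from zero. The growth occurs in their logits and the multipliers, all of which stay bounded. The order $\eta'$ in (a) is the largest possible, because in a fixed game $\|D_n\|\le1+O(\eta')$.

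Table 1: Scope of the proofs.

| Statement | Source paper | This paper |
|---|---|---|
| Growth near equilibrium under (1) | $K=2$, competitive, phase average | any $K$, either coupling, exponential |
| Nonlinear non-convergence | $K=2$, competitive, simultaneous update, away from the bounds | any $K$ and $\rho$, update (1) with clipping, almost surely |
| Positive exponent | measured | proved on open sets of games and states |

## 5 RELATION TO THE EXPERIMENTS

We ran no new experiments. Three observations in the source paper agree with the theorems.

- Its Remark 5 reports energy growth of about two to five times the phase average. Theorem 1(c) gives an asymptotic factor above two.
- Its Appendix D.9.31 finds that all audited convergent runs end at pure strategies, as Theorem 2 requires.
- Its Appendix D.9.26 finds chaos in 10.7% of common-payoff games, where the competitive-coupling model predicts none. Theorem 3 proves that such games can be chaotic.

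## 6 CONCLUSION

In almost every game, primal-dual learning almost never converges to an equilibrium that meets a budget exactly, whatever the number of actions and the step sizes. Clipping at zero can produce lasting chaos even when the players share one payoff matrix.

The chaotic regions we construct are small, so Theorem 3 does not account for the measured chaotic fraction of about one third. The construction has $u'v'>0$. A positive exponent on an open set of states in zero-sum games with budgets remains unproved.

## A PROOFS

Appendix A.1 proves Theorem 1, and A.2 proves Theorem 2 and its corollary. Appendices A.3 to A.6 prove Theorem 3 and do not depend on the first two.

### A.1 The eigenvalue identity

*Proof of Theorem 1.* Use the coordinates of $L$. Consider the vector field whose logit components are the penalized payoff differences and whose multiplier components are $\tau$ times the violations. Let $J$ be its derivative at the equilibrium, and let $P$ project onto the multiplier coordinates.

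Violations do not depend on the multipliers, so $PJP=0$. The update evaluates the field at the old logits and the new multipliers. Hence $L-I=\eta J\big(I+P(L-I)\big)$, that is,

$$(I-\eta JP)(L-I)=\eta J.$$

The first factor is invertible because $(JP)^2=0$. Thus $L-I$ is invertible exactly when $J$ is, and then

$$(L-I)^{-1}=(\eta J)^{-1}-P. \tag{3}$$

Group player 1's logits with $\lambda_2$, and player 2's logits with $\lambda_1$. The field in each group depends only on the other group. If $E$ changes the sign of one group, then $EJE=-J$, and so $\operatorname{tr}J^{-1}=0$. By (3),

$$\sum_\mu\frac{\mu+1}{\mu-1}=(n_1+n_2+m_1+m_2)+2\operatorname{tr}(L-I)^{-1}=n_1+n_2-m_1-m_2.$$

Taking real parts gives (a).

If both players mix, the right side of (2) is positive unless $n_i=m_i=1$ for both. A positive sum needs an eigenvalue with $|\mu|>1$. In the remaining case the linearized step is

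$$\delta\lambda_1^+=\delta\lambda_1+\tau\eta\Delta_1\alpha_1\,\delta\ell_1,\qquad \delta\ell_1^+=\delta\ell_1+\eta u'\alpha_2\,\delta\ell_2-\eta\Delta_1\,\delta\lambda_1^+,$$

and symmetrically for player 2. Put $a_i=\tau\eta^2\alpha_i\Delta_i^2$ and $g=\eta^2\alpha_1\alpha_2u'v'$. Eliminating the multipliers gives

$$\det(\mu I-L)=\prod_{i=1}^2\big((\mu-1)^2+a_i\mu\big)-g(\mu-1)^2. \tag{4}$$

In particular $\det L=1-g$, as in Lemma 5 of the source paper.

If no eigenvalue lies outside the unit circle, (2) puts all four on it. None equals $1$, so $-1$ has even multiplicity and $\det L=1$. Then $g=0$, which proves (b).

Under the assumptions of (c), the polynomial (4) is positive on the real line. Its roots therefore form two conjugate pairs, with $|\mu_1|^2|\mu_2|^2=1+|g|$. Say $|\mu_1|>1$. The sum (2) is zero, so $|\mu_2|<1$ and $|\mu_1|^2>1+|g|$. □

### A.2 The classification of limits

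Almost surely, each player's costs are distinct and differ from its budget, and $u'v'\ne0$ on every $2\times2$ block. Assume this throughout.

**Lemma 1 (Limits are equilibria).** *If the strategies converge, and either $\lambda_{\max}<\infty$ or the game is feasible, then the multipliers converge and the limit is an equilibrium.*

*Proof.* If a limiting violation is nonzero and the corresponding bound is finite, the multiplier reaches that bound and stays there. A positive limiting violation with $\lambda_{\max}=\infty$ would send the multiplier to infinity and the strategy to its cheapest action. That contradicts feasibility.

If the limiting violation is zero, the limit uses two actions with different costs. Their logit difference converges, so its increments tend to zero. By (1), the multiplier converges.

Finally, if some action had a larger limiting penalized payoff than a used action, the ratio of their probabilities would diverge, which is impossible. □

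The *type* of an equilibrium records its supports $I_1,I_2$ and whether each multiplier is zero, active or maximal.

**Lemma 2 (Generic games).** *For every $\rho\in[-1,1]$, almost every game has the following properties at every equilibrium. Unused actions are strictly worse than used ones. A multiplier is active exactly when its violation is zero. The equilibrium is regular, it is the only solution of the indifference and budget equations of its type, and $n_1+m_2=n_2+m_1$.*

*Proof.* Let $I_i'\supseteq I_i$ be the set of maximizers of the penalized payoff. Let $m_i'\ge m_i$ indicate zero violation.

Consider the affine space of triples $(y,\lambda_1,v)$ in which $y$ is supported in $I_2$ and sums to one, $y^\top c^2=d_2$ if $m_2'=1$, and $\lambda_1$ is at its bound if $m_1=0$. If nonempty, it has dimension $|I_2|-m_2'+m_1$. The equilibrium gives a zero of the affine map

$$(y,\lambda_1,v)\mapsto\big((Ay)_k-\lambda_1c^1_k-v\big)_{k\in I_1'}.$$

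Adding the same vector to all columns of $A$ translates this map arbitrarily and leaves its linear part unchanged. By Fubini's theorem, for almost every $A$ the map has a zero only if its linear part is onto. There are finitely many such maps, and the same holds for $B$. Only the marginal laws of $A$ and $B$ enter. Therefore

$$|I_1'|\le|I_2|-m_2'+m_1,\qquad |I_2'|\le|I_1|-m_1'+m_2.$$

Adding these forces $I_i'=I_i$, $m_i'=m_i$ and equality in both. Both linear parts are thus bijective. The equation $J\,\delta z=0$ consists of exactly the two corresponding homogeneous systems, so $J$ is invertible. □

Call such a game *generic*. The *free update* $F$ of a type freezes the inactive multipliers at their bounds and does not clip the active ones. It acts on all logits and on the active multipliers.

**Lemma 3 (Local basins are null).** *Let $z^*$ be an equilibrium of a generic game that is not a pure pair. It has a neighborhood $U$, in probabilities and multipliers, such that the set $\mathcal N$ of states whose $F$-orbit stays in $U$ and converges to $z^*$ has measure zero.*

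*Proof.* **Both players mix.** In probability coordinates, $F$ extends smoothly to a neighborhood of $z^*$ in the affine hull. The face containing $z^*$ is invariant, so $DF(z^*)$ has an expanding eigenvalue by Theorem 1.

Split the space into the expanding spectral subspace $E^u$ and its spectral complement, with adapted norms. On a small ball, $F-DF(z^*)$ has a small Lipschitz constant. So if the $E^u$ component dominates the difference of two orbits in the ball, it keeps dominating and grows geometrically. Hence $\mathcal N$ meets each translate of $E^u$ at most once, and it is null by Fubini's theorem.

**One player is pure.** Say player 2 uses only action $j$. By Lemma 2, player 1 uses two actions and only $\lambda=\lambda_1$ is active. For small $U$, the probabilities of all unused actions are $O(\vartheta^n)$ after $n$ steps, uniformly on $\mathcal N$, for some $\vartheta<1$.

The multiplier half-step is a shear. Up to a translation determined by $\lambda^+$, the logit half-step is

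$$(\ell_x,\ell_y)\mapsto(\ell_x+\eta Ay,\ \ell_y+\eta B^\top x).$$

The set where $1-y_j$ is below a small threshold is convex in logits, and on it $y$ has a small Lipschitz constant. If two points of this set have the same image, their $\ell_x$ difference is a small multiple of their $\ell_y$ difference, which is a bounded multiple of their $\ell_x$ difference. So $F$ is injective there.

Its Jacobian determinant is $1+O(1-y_j)$. After shrinking $U$, the products of these determinants along orbits in $\mathcal N$ are at least $1/2$. Therefore

$$\operatorname{vol}F^n(\mathcal E)\ge\tfrac12\operatorname{vol}\mathcal E\quad\text{for measurable }\mathcal E\subset\mathcal N. \tag{5}$$

Let $\ell$ be the logit difference of player 1's two used actions, and $p$ the probability of the first. Then

$$\lambda_{n+1}-\lambda_n=\tau\eta\Delta_1(p_n-p^*)+O(\vartheta^n),\qquad \ell_{n+1}-\ell_n=-\eta\Delta_1(\lambda_{n+1}-\lambda^*)+O(\vartheta^n).$$

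So the partial sums of $p_n-p^*$ and of $\lambda_n-\lambda^*$ are uniformly bounded on $\mathcal N$. The increment of every other logit difference is a constant, plus a linear combination of these two quantities, plus $O(\vartheta^n)$. Each such difference therefore equals its initial value, plus $n$ times a constant, plus $O(1)$.

If $\mathcal N$ had positive measure, Egorov's theorem would give a bounded subset $\mathcal E$ of positive measure on which $(\ell_n,\lambda_n)$ converges uniformly. Then $F^n(\mathcal E)$ lies in a box with bounded sides, two of which shrink to zero. This contradicts (5). □

*Proof of Theorem 2.* By Lemmas 1 and 2 it suffices to exclude each non-pure type. We must show that clipping does not send a set of starts of positive measure into $\mathcal N$.

Fix a type and a game $G$. For $s\in\mathbb R^{m_1+m_2}$, with $s_i=0$ for inactive players, let $G_s$ have the same costs and the payoffs

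$$A-s_1c^1\mathbf 1^\top,\qquad B-s_2\mathbf 1(c^2)^\top.$$

In the variables $\tilde\lambda=\lambda+s$, a run in $G_s$ is a run in $G$ whose bounds and initial multipliers are shifted by $s$. In these variables, neither $F$ nor the equations of the type depend on $s$.

By Lemmas 2 and 3 there is therefore one null set $\mathcal N$, independent of $s$, with the following property. If $G_s$ is generic and its run converges to an equilibrium of this type, then the run lies in $\mathcal N$ at some time $T$.

Fix $T$ and a list stating, for each earlier step and each player, whether $\Pi$ returns its argument, its lower bound or its upper bound. Following that list, regardless of the inequalities, defines a real-analytic map on a whole Euclidean space:

$$\Psi:(\text{initial logits},\ s)\mapsto(\text{logits at }T,\ \text{active }\tilde\lambda\text{ at }T).$$

Send one initial logit of each player to $+\infty$. The increments over $T$ steps stay bounded, so the derivatives of the strategies with respect to the logits tend to zero at all these steps. The initial multipliers and both bounds have derivative one in $s$. Hence $D\Psi$ tends to a block-triangular matrix with identity blocks on the diagonal.

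The analytic function $\det D\Psi$ is therefore nonzero almost everywhere, and $\Psi^{-1}(\mathcal N)$ is null. There are countably many times and lists. By Fubini's theorem there is a fixed $s$ for which convergence to this type has probability zero in the random game $G_s$.

For $|\rho|<1$, the laws of $G_s$ and $G$ have the same null sets, since given the costs they are translates of one nondegenerate Gaussian. For $\rho=\pm1$, use instead

$$A_s=A-s_1c^1\mathbf 1^\top-\rho s_2\mathbf 1(c^2)^\top,\qquad B_s=\rho A_s.$$

Each player's additional term depends only on the opponent's action, so the run is unchanged. This law again has the same null sets as that of $G$. □

*Proof of Corollary 1.* Necessity is Theorem 2. An affordable equilibrium is almost surely strict. From any start near it, the multipliers stay at zero and the other probabilities decay geometrically. This gives sufficiency.

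Let $\rho=0$, let $N_i$ count player $i$'s actions under budget, and let $X$ count the affordable equilibria. Pure equilibria almost surely lie in distinct rows and columns. Any $k$ such positions are all equilibria with probability $K^{-2k}$. With falling factorials,

$$\mathbb E[(X)_k\mid\text{costs}]=(N_1)_k(N_2)_kK^{-2k}.$$

The case $k=1$ gives the inequality. Since $N_i/K\to\zeta-1/2$ in probability, the factorial moments converge to those of a Poisson variable with mean $(\zeta-1/2)^2$. This gives the limit.

For $K=8$ and $\zeta=3/4$, let $S$ be the sum of the other seven costs. Then $\Pr(S\le7/2+t)\le t^7/7!$, and

$$\Pr(c^1_1<\zeta\bar c^1)=\mathbb E\Big(\frac{3S}{29}-\frac12\Big)_+\le\frac{13}{58}+\frac3{29}\cdot\frac{(4/3)^8}{8!}<0.2242.$$

Its square is below $0.0503$. □

### A.3 A linear model and its return map

For $z=(r_1,\xi_1,r_2,\xi_2)$, let $\dot z=\Omega z$ be the system

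$$\dot r_1=\xi_1,\qquad \dot\xi_1=\tfrac{63}{64}\xi_2-\tfrac1{64}r_1,\qquad \dot r_2=\xi_2,\qquad \dot\xi_2=3\xi_1-4r_2.$$

The $r_i$ will be rescaled multipliers and the $\xi_i$ rescaled logits. Define complex coordinates $(Z,W)$ by

$$r_1=-\operatorname{Re}(Z+W),\quad \xi_1=\operatorname{Im}(Z+\tfrac14W),\quad r_2=\operatorname{Im}(Z+\tfrac4{21}W),\quad \xi_2=\operatorname{Re}(Z+\tfrac1{21}W).$$

Substitution gives $\dot Z=\mathrm iZ$ and $\dot W=\mathrm iW/4$. The unit vectors $e_1,e_2$ along $r_1,r_2$ have coordinates

$$e_1:\ (Z,W)=\big(\tfrac1{20},-\tfrac{21}{20}\big),\qquad e_2:\ (Z,W)=\big(\tfrac{21}5\mathrm i,-\tfrac{84}5\mathrm i\big). \tag{6}$$

Let $z^\circ$ be the point $(Z,W)=(1,0)$. Its orbit has $r_1=-\cos t$ and $r_2=\sin t$, with minima at $t=2\pi$ and $t=3\pi/2$. We will impose the bounds $r_1\ge-1$ and $r_2\ge-1-\varepsilon$. In the limit $\varepsilon\to0$, deviations from this orbit, in units of $\varepsilon$, evolve over one revolution by

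$$R=\Pi_1\circ e^{\pi\Omega/2}\circ\Pi_2\circ e^{3\pi\Omega/2}.$$

Here $\Pi_1$ replaces $r_1$ by $\max(r_1,0)$, and $\Pi_2$ replaces $r_2$ by $\max(r_2,-1)$. We call the amount added a *push*. Let $P_i$ be the linear map that sets $r_i$ to zero, and put

$$M_\chi=P_1e^{\pi\Omega/2}P_2^\chi e^{3\pi\Omega/2},\qquad\chi\in\{0,1\}.$$

From here on, all norms are sup norms or their operator norms.

**Lemma 4 (Trapping and expansion).** *Let*

$$\mathcal T=\{w:\ 0.105\le w_1\le0.277,\ \ 0.1\le w_2\le0.28,\ \ w_1\le1.5w_2\}.$$

*There are linear coordinates $(w_1,w_2,\psi,\varphi)$ on $\mathbb R^4$, with $\varphi=\operatorname{Im}Z$, and constants $\psi_0,\epsilon_0>0$ with the following properties.*

*(i) If $w\in\mathcal T$, $|\psi|\le\psi_0$ and $\varphi=0$, the push of $\Pi_1$ is at least $1/5$. The image under $R$ has $\psi=\varphi=0$ and has $w$ in a fixed compact subset of $\operatorname{int}\mathcal T$.*

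*(ii) For any $N\ge0$, consider matrices on $\mathbb R^4\times\mathbb R^N$ within $\epsilon_0$ of $M_0\oplus I$ or $M_1\oplus I$. Any product of $k$ of them maps the $w_1$ basis vector to a vector with $|w_1|\ge1.02^k$.*

*Proof.* Write $Z=a+\mathrm i\varphi$ and $W=\psi-a-\mathrm ib$. Let $\mathsf s=\sin(\pi/8)$ and $\mathsf c=\cos(\pi/8)$. By (6), $\varphi$ neither affects the pushes nor is changed by them. Also $r_1=-\psi$, so a positive final push leaves $\psi=0$.

Start with $\psi=0$. During time $3\pi/2$, $Z$ is multiplied by $-\mathrm i$ and $W$ by $\mathsf s+\mathrm i\mathsf c$. The push of $\Pi_2$ is therefore

$$v=\big(a+\tfrac4{21}(\mathsf ca+\mathsf sb)-1\big)_+.$$

After a further time $\pi/2$,

$$\operatorname{Re}Z=a-\tfrac{21}5v,\qquad W=b+\tfrac{84}5\mathsf sv-\mathrm i\big(a+\tfrac{84}5\mathsf cv\big).$$

The push of $\Pi_1$ is the positive part of $a+b+\frac{21}5(4\mathsf s-1)v$, so it is at least $a+b$. When it is positive, (6) gives

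$$a^+=\frac{21a+b}{20}-k_1v,\qquad b^+=a+k_2v,$$

where $k_1=4.41-0.84\mathsf s=4.088\ldots$ and $k_2=16.8\mathsf c=15.521\ldots$

Define $w$ by

$$(a,b)=w_1\,(k_1,\,-k_2)+w_2\,\big(-\tfrac1{20}k_2,\ k_1+\tfrac{21}{20}k_2\big).$$

The two vectors are independent. Put $D=0.21(4\mathsf s-1)(4\mathsf c+1)=0.5233\ldots$ Substitution gives $v=\big((4.2-D)w_1+(D+0.05)w_2-1\big)_+$ and

$$w_1^+=\min\{1.05w_1+0.05w_2,\ \ 1-(3.15-D)w_1-Dw_2\},\qquad w_2^+=w_1. \tag{7}$$

On $\mathcal T$,

$$a+b=(k_1-k_2)w_1+(k_1+k_2)w_2\ge(2.5k_1-0.5k_2)w_2>0.24,$$

so (7) applies. Three bounds follow.

- Both entries of the minimum are at least $0.11$.
- The minimum is at most the average of the entries with weights $5/7$ and $2/7$. Since $0.52<D<0.525$, this average is at most $2/7-0.112w_2<0.275$.
- We have $w_1^+\le1.05w_1+0.014<1.2w_2^+$.

Together with $0.105\le w_2^+\le0.277$, these put the image of $\mathcal T$ in its interior. Continuity gives (i) for small $\psi_0$.

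For (ii), use the cone

$$-\tfrac12\le w_2/w_1\le1,\qquad|\psi|\le\psi_1|w_1|,\qquad|\varphi|\le|w_1|,\qquad\|f\|\le|w_1|,$$

where $f$ is the $\mathbb R^N$ component. Each $M_\chi\oplus I$ sets $\psi$ to zero and fixes $\varphi$ and $f$. On $w$ it acts as the linear part of one branch of (7), up to $O(|\psi|)$.

When $\psi=0$, it multiplies $w_1$ by a number in $[1.025,1.1]$ or in $[-3.15,-2.36]$. The new ratio $w_2/w_1$ then lies in $[-0.43,0.98]$. So the image satisfies every cone inequality with a uniform margin. For small $\psi_1$, and then small $\epsilon_0$, the perturbed matrices preserve the cone and multiply $|w_1|$ by at least $1.02$. □

### A.4 Discrete orbits follow the return map

Put $\beta_1=1$ and $\beta_2=1+\varepsilon$. Define

$$\Sigma=\big\{e^{t\Omega}(z^\circ+\varepsilon\omega):\ 3.5\le t\le4.5,\ \ \omega\text{ has }w\in\mathcal T,\ |\psi|\le\psi_0,\ \varphi=0\big\}.$$

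Here $t=\arg Z$, so $(t,w,\psi)$ are coordinates and $\Sigma$ has nonempty interior. In the next lemma the constants in $O(\cdot)$ are absolute.

**Lemma 5 (Exponent bound).** *Let $\varepsilon$ be small enough and $0<h\le\varepsilon^2$. Let $z_n\in\mathbb R^4$ with $z_0\in\Sigma$, and let $D_n$ be matrices on $\mathbb R^4\times\mathbb R^N$. Suppose the following hold as long as $\|z_0\|,\dots,\|z_n\|\le2$.*

*(H1) $z_{n+1}=z_n+h\Omega z_n+\nu_{1,n}e_1+\nu_{2,n}e_2+O(\varepsilon^2h)$, with $0\le\nu_{i,n}=O(h)$ and $r_{i,n+1}\ge-\beta_i$.*

*(H2) Some set of players is clipped at step $n$. It includes every $i$ with $\nu_{i,n}>0$, and each of its members has $r_{i,n+1}=-\beta_i$. The matrix $D_n$ is within $O(h)$ of the projection that sets the clipped coordinates $r_i$ to zero. If nobody is clipped, $D_n=I+h(\Omega\oplus0)+O(\varepsilon^2h)$.*

*Then $\|z_n\|\le2$ for all $n$, and $\liminf\frac1n\log\|D_{n-1}\cdots D_0\|\ge h/400$.*

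*Proof.* Let $t_0$ be the phase of $z_0$, and put $t_n=t_0+nh$ and $\theta=\varepsilon^{1/4}$. Let $n^*$ be the first index with $t_n\ge2\pi+4$. Write $z_n=e^{t_n\Omega}(z^\circ+\varepsilon\omega_n)$. By (H1),

$$\omega_{n+1}=\omega_n+\varepsilon^{-1}e^{-t_{n+1}\Omega}(\nu_{1,n}e_1+\nu_{2,n}e_2)+O(\varepsilon h). \tag{8}$$

We argue up to $n^*$, or up to the first index with $\|\omega_n\|>\varepsilon^{-1/4}$ if that comes earlier. One step changes $\omega_n$ by $O(\varepsilon)$. So up to and including that index, $z_n$ is within $O(\varepsilon^{3/4})$ of $e^{t_n\Omega}z^\circ$. Because $\theta^2\gg\varepsilon^{3/4}$, player 2 can be clipped only in the window $|t-3\pi/2|\le\theta$, and player 1 only in the window $|t-2\pi|\le\theta$.

**The pushes.** In player 2's window put $\mathcal V_n=\varepsilon^{-1}\sum_{k<n}\nu_{2,k}$ and $g=-1-r_2(e^{3\pi\Omega/2}\omega_0)$. By (8),

$$\frac{r_{2,n}+\beta_2}{\varepsilon}=\frac{1+\sin t_n}{\varepsilon}-g+\mathcal V_n+O\big(\theta(1+\mathcal V_n)\big).$$

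The left side vanishes just after each positive push. Hence $\mathcal V_n\le g_++O(\theta)$ throughout the window, and $\omega_n=O(1)$.

At the step nearest $3\pi/2$, the first term on the right is at most $h^2/\varepsilon$ and the left side is nonnegative. There $\mathcal V_n\ge g-O(\theta)$. The total push is therefore $g_++O(\theta)$.

The same argument applies in player 1's window, with $1-\cos t_n$ in place of $1+\sin t_n$. Thus $\omega_n=O(1)$ up to $n^*$, the early stop does not occur, and

$$e^{2\pi\Omega}\omega_{n^*}=R(\omega_0)+O(\theta).$$

The phase $t'$ of $z_{n^*}$ is $t_{n^*}-2\pi+O(\varepsilon\theta)$. Using it in place of $t_{n^*}-2\pi$ changes the deviation by $O(\theta)$. By Lemma 4(i), $z_{n^*}\in\Sigma$ and player 1 is clipped at least once.

**The Jacobians.** A window contains $O(\theta/h)$ steps. The coordinate projections have norm one and are idempotent. So the product of the $D_n$ over a window is $(P_i\oplus I)+O(\theta)$ if its player is clipped there, and $I+O(\theta)$ otherwise. Outside the windows, the product agrees with the linear flow up to $O(\varepsilon^2)$. Extending $\Omega$ by zero,

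$$e^{-t'\Omega}\,D_{n^*-1}\cdots D_0\,e^{t_0\Omega}=(M_\chi\oplus I)+O(\theta)\quad\text{for some }\chi\in\{0,1\}.$$

Now repeat the argument from $z_{n^*}$. The outer factors cancel between consecutive returns, so Lemma 4(ii) gives growth by at least $1.02$ per return. A return takes fewer than $(2\pi+1)/h$ steps, and partial products within it have bounded norm. Finally, $\log(1.02)/(2\pi+1)>1/400$. □

We fix such an $\varepsilon$ from now on.

### A.5 Realizing the model in a game

**The core.** Take $h\le\varepsilon^2$ and positive numbers $\gamma_i^\pm$ with

$$\tau\eta^2\gamma_1^+\gamma_1^-=h^2/64,\qquad\tau\eta^2\gamma_2^+\gamma_2^-=4h^2. \tag{9}$$

Give player $i$ two actions with costs $d_i+\gamma_i^+$ and $d_i-\gamma_i^-$. Put $\Delta_i=\gamma_i^++\gamma_i^-$, $p_i^*=\gamma_i^-/\Delta_i$ and $\alpha_i=p_i^*(1-p_i^*)$. If the first action has probability $p_i$, the violation is $\Delta_i(p_i-p_i^*)$. Also $\alpha_i\Delta_i^2=\gamma_i^+\gamma_i^-$.

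For small $\delta>0$ define

$$\delta_1=\delta,\qquad\delta_2=\delta\sqrt{\frac{21\alpha_1}{64\alpha_2}},\qquad\kappa_i=\frac{\tau\eta\Delta_i\alpha_i\delta_i}{h},\qquad u'=\frac{3h\delta_2}{\eta\alpha_1\delta_1}.$$

Give both players the $2\times2$ matrix $\Phi$ whose expected payoff is

$$\sum_{i=1}^2\Delta_i\kappa_i\beta_i(p_i-p_i^*)+u'(p_1-p_1^*)(p_2-p_2^*).$$

Let $\sigma$ be the logistic function and $\sigma(\ell_i^*)=p_i^*$. Substitute $p_i=\sigma(\ell_i^*+\delta_i\xi_i)$ and $\lambda_i=\kappa_i(r_i+\beta_i)$. For small $\delta$, the condition $\|z\|\le3$ implies $\lambda_i<\min(1,\lambda_{\max})$. On $\|z\|\le2$, the update (1) is then exactly

$$r_i^+=\max\{-\beta_i,\ r_i+hs_i(\xi_i)\},$$

$$\xi_1^+=\xi_1+h\big(\tfrac{63}{64}s_2(\xi_2)-\tfrac1{64}r_1^+\big),\qquad\xi_2^+=\xi_2+h\big(3s_1(\xi_1)-4r_2^+\big),$$

where $s_i(\xi)=\big(\sigma(\ell_i^*+\delta_i\xi)-p_i^*\big)/(\alpha_i\delta_i)$. As $\delta\to0$, each $s_i$ tends to the identity in $C^1$ on bounded sets. So (H1) and (H2) hold for small $\delta$.

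A game *contains the core*, with tolerance $\iota$, if two conditions hold on actions $1,2$. The costs minus the budgets are within $\iota$ of $\gamma_i^+$ and $-\gamma_i^-$. The blocks of $A$ and $B$ are within $\iota$ of $\Phi$ plus a constant.

Keep the same substitution for such a block. The terms that multiply $h$ above change by an amount that tends to zero in $C^1$ with $\iota$. So (H1) and (H2) still hold once $\iota$ is small.

**Further actions.** Let $V\ge1$ bound the absolute payoffs, and let $y^*=(p_2^*,1-p_2^*,0,\dots,0)$. Fix $\theta_0\in(0,1/2]$. The core has *gap* $\Gamma$ if, against every $y$ with $\|y-y^*\|_1\le\theta_0$, each action $k\ge3$ of player 1 earns at least $\Gamma$ less than both core actions, and symmetrically for player 2.

**Lemma 6 (Embedding).** *There are $\delta,\iota,m_0>0$, independent of $K$ and $V$, such that every game containing the core with gap $\Gamma\ge2$ has a chaotic region. Chaos is reachable if in addition*

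$$V^2e^{-\eta\Gamma/2}\le m_0,\qquad c^i_3-d_i\ge\theta_0\ \ (i=1,2),\qquad|A_{13}-A_{23}|\le\iota,\qquad|B_{31}-B_{32}|\le\iota. \tag{10}$$

*Proof.* Define $z$ from the multipliers and the logit differences of the core actions. Let $m$ be the total probability outside the core, summed over both players.

Choose $\delta$ so that $\|z\|\le2$ and $m\le\theta_0/4$ put both strategies in the range where the gap applies. Costs differ by at most one and $\lambda_i^+<1$, so the penalized gap is at least $\Gamma/2$. Each step therefore multiplies each player's odds of playing outside the core by at most $e^{-\eta\Gamma/2}$.

A strategy differs in $\ell_1$ norm by $O(m)$ from its conditional distribution on the core. The same holds for their derivatives with respect to the logits, since $dx_k=x_k(d\ell_k-x^\top d\ell)$. Let $C$ denote constants that depend on the core, $\eta$ and $\tau$, but not on $K$ or $V$.

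The update of $z$ differs from the two-action update by at most $CVm$, in value and in derivative. Consider the update of the remaining logit differences $\log(x_k/x_2)$ and $\log(y_k/y_2)$, $k\ge3$. Its derivative in $z$ is at most $CV$. Its derivative in these differences is within $CVm$ of the identity.

Multiply the remaining coordinates by $\varepsilon^2h/(CV)$. All the added errors are then $O(\varepsilon^2h)$, provided $V^2m\le m_0$ for a small constant $m_0\le\theta_0/4$. Since $m$ does not increase, Lemma 5 applies. Hence

$$\{z\in\operatorname{int}\Sigma,\ \ V^2m<m_0\} \tag{11}$$

is a chaotic region.

Now assume (10). Let $z^\sharp\in\Sigma$ have $t=4$, $w=(0.2,0.2)$ and $\psi=0$. A ball around it with radius of order $\varepsilon$ lies in $\Sigma$. Its multipliers $\lambda_i^\sharp$ are positive. Its $\xi$ coordinates are close to $\sin4<0$ and $\cos4<0$, so for small $\iota$ both core strategies spend less than the budget.

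Start with zero multipliers and the core logits of $z^\sharp$. Move probability to action 3 until player $i$'s violation equals $\lambda_i^\sharp/(\tau\eta)$. The probability needed is at most a constant times $\delta/\theta_0$. For small $\delta$ it is therefore below $\theta_0/16$ for each player.

The first step now has three effects.

- It sets the multipliers to $\lambda_i^\sharp$.
- It changes $\xi_i$ by $O(h)+O(\eta\iota/\delta_i)$, which is $O(\varepsilon^2)$ for small $\iota$.
- It leaves $m<e^{-\eta\Gamma/2}\le m_0/V^2$.

So the run lands in (11). By continuity, the same holds for an open set of fully mixed starts with zero multipliers.

Nobody is clipped in this first step. Its Jacobian determinant is given by an analytic function of the logits that tends to one at pure pairs. The determinant is thus nonzero on a dense open subset of these starts. On that subset the first step does not change the exponent. □

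### A.6 Proof of Theorem 3

**Costs that satisfy (9).** Choose $|\zeta-1|<b<1/2$. Let the costs alternate $1+b,\,1-b,\dots$, with the last equal to $1$ if $K$ is odd. Then $d=\zeta$ and $c_1>d>c_2$. If $K\ge4$, also $c_3>d$.

Lower $c_1$ toward $c_2$. This lowers $d$, so $c_3>d$ persists. The product $(c_1-d)(d-c_2)$ starts positive and ends nonpositive. Before its first zero it takes every sufficiently small positive value, with both factors positive. Hence (9) can be met in the interior of the cost range for all small $h$.

**Part (a).** Take the interior of the set of two-action games that contain the core, and the states $\operatorname{int}\Sigma$. Replacing $(\eta,h)$ by $(\eta',h\eta'/\eta)$ leaves (9), $\Phi$ and the substitution unchanged, and it preserves (H1) and (H2). Lemma 5 gives the claim with $\Lambda_0=h/(400\eta)$.

**Part (b).** Use the costs above, with $\theta_0<\min_i(c^i_3-d_i)$ if $K\ge4$. Let $A=B$ have the block $\Phi$, with every other entry equal to $-H$. For large $H$ the gap exceeds $H/2$, and we may take $V=H+1$.

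The hypotheses of Lemma 6, including (10) when $K\ge4$, then hold on a neighborhood of this game. The game has common payoffs, so that neighborhood has positive probability for every $\rho\in(-1,1]$.

**Part (c).** Choose $\gamma_i^+=\gamma_i^-=\gamma_i$, with $h$ so small that $\zeta\pm\gamma_i\in(1/2,3/2)$. Then $p_i^*=1/2$. Put

$$t=\sqrt{(1+\rho/2)\log K},\qquad s=\sqrt{(1+\rho/4)\log K},\qquad V=3\sqrt{\log K}.$$

Fix $\theta_0<\min(1/2,\,3/2-\zeta)$ with $2\theta_0V\le(t-s)/2$. This condition does not depend on $K$. Take $\delta,\iota,m_0$ from Lemma 6.

With probability tending to one, $V$ bounds all the payoffs. Since $d_i\to\zeta$ in probability, each player also has, with probability tending to one, three disjoint classes of $n=\Theta(K)$ actions. Their costs are within $\iota$ of $d_i+\gamma_i$, within $\iota$ of $d_i-\gamma_i$, and at least $d_i+\theta_0$, respectively. Condition on such costs.

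A *block* chooses, for each player, one action from each of the first two classes. It is *marked* if its entries in both $A$ and $B$ are within $\iota$ of $t+\Phi$. By the Gaussian density, each of its four positions meets this requirement with probability

$$\exp\big(-t^2/(1+\rho)+O(t)\big).$$

This holds for $\rho=1$ as well. Let $q$ be the smallest of the four probabilities. Because $\rho>0$, we have $nq\to\infty$.

Let $X$ count the marked blocks. Blocks with no common entry are independent. Blocks that share $a$ rows and $b$ columns share $ab\le a+b$ entries. Therefore

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le C\sum_{a,b\in\{1,2\}}n^{-(a+b)}q^{-ab}\le C\sum_{a,b\in\{1,2\}}(nq)^{-(a+b)}\to0.$$

So $X\ge\mathbb EX/2$ with probability tending to one.

Call a block *spoiled* if one of the following occurs for either player.

- Some action outside the block earns more than $s$ against the uniform mixture of the opponent's two block actions. Each such payoff is Gaussian with variance $1/2$, so this has probability at most $Ke^{-s^2}=K^{-\rho/4}$.
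- No action in the opponent's third class gives the player's two block actions payoffs within $\iota$ of each other. This has probability $e^{-\Theta(n)}$.

Both events depend only on entries outside the block, so they are independent of its being marked. The expected number of marked, spoiled blocks is therefore $o(\mathbb EX)$. By Markov's inequality, with probability tending to one some marked block is not spoiled.

Relabel the actions so that this block is the core and the two third-class actions just found are action 3. The gap is at least

$$t-s-2\theta_0V-O(1)\ge(t-s)/3$$

for large $K$. This is a constant multiple of $V$, so $V^2e^{-\eta\Gamma/2}\to0$. All the conditions in (10) hold, and Lemma 6 completes the proof. □
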